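# Rounding in Laplace Space: Low-Bit AdamW with Exactly Unbiased Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-bit AdamW stores a quantized second moment and later passes it through a nonlinear preconditioner. Stochastic rounding can preserve the mean of the state or of the current preconditioner, but either choice biases later updates. We show that no rounding space avoids this. Any scheme that decodes a second moment from $b$ bits per coordinate and resumes the AdamW recurrence can drift $\Omega(4^{-b})$ from full-precision AdamW in $1/\eta$ steps, however small the learning rate $\eta$ is. We then remove the bias by letting each code represent the Laplace transform of the second moment on a random block codebook. For **every $b\ge1$, every gradient sequence and every step**, the expected update **equals** the full-precision AdamW update. The preconditioner is positive and is read from a table. For $b\ge2$ its relative variance is controlled by the dynamic range $\kappa$, and it is $O(2^{-b}\log(2^b\kappa))$ once the codebook covers that range. When the gradients depend on the iterates, **two bits** of second moment suffice to follow the full-precision trajectory within $O(\sqrt\eta)$ for $O(1/\eta)$ steps, on smooth nonconvex losses with bounded gradients. Every decoding scheme needs $\Omega(\log(1/\eta))$ bits for this guarantee.

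## 1 Introduction

Quantizing the moment buffers of AdamW (Loshchilov and Hutter, 2019) to 8 or 4 bits removes most of its memory overhead (Dettmers et al., 2022; Li et al., 2023). The second moment is the difficult buffer, because it evolves linearly but acts through an inverse square root. Li et al. (2026) identified the resulting conflict. Stochastic rounding in state space biases the next preconditioner upward, and stochastic rounding in preconditioner space biases it downward. The second rule trains much better in their experiments. Their theory covers one-step errors and a scalar quadratic, and they leave end-to-end guarantees and widths below four bits open. Behind these questions is a more basic one: can an optimizer with a few bits per coordinate have the same mean dynamics as full-precision AdamW?

We show that it can. All future preconditioners depend on the current second moment $v$ linearly through the function $x\mapsto e^{-v/x^2}$. The moment recurrence also acts linearly on this function. An unbiased representation of it therefore stays unbiased at every later step. No random decoded value $\hat v\neq v$ provides such a representation, but a finite family of polynomials on a random codebook does.

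The paper has three results.

- **A barrier for all rounding spaces.** The next-step bias of a decoded second moment is at least a constant times its clipped mean squared error. This forces a trajectory gap that does not vanish with the learning rate (Theorem 1).
- **Exactly unbiased storage.** Laplace-space storage reproduces the AdamW update in expectation at any bit width. It needs no bound on the gradients, and it remains exact at $v=0$ and below the resolution of the codebook. Its variance bound has no dependence on the horizon or on $\beta_2$ (Theorem 2).
- **An end-to-end guarantee.** With momentum, bias correction and weight decay, the quantized trajectory converges to the full-precision trajectory as $\eta\to0$ at a fixed bit width. With suitably decreasing steps, the total perturbation over an infinite run is finite (Theorem 3).

## 2 Preliminaries

### 2.1 Terminology and Notation

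Fix $\beta_1\in[0,1)$, $\beta:=\beta_2\in(0,1)$, $\epsilon>0$ and weight decay $\lambda\ge0$. Starting from $m_0=v_0=0$, AdamW computes coordinatewise

$$
m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta v_{t-1}+u_t,\qquad u_t:=(1-\beta)g_t^2,
$$

$$
w_t=(1-\eta_t\lambda)w_{t-1}-\eta_t\frac{m_th_t(v_t)}{1-\beta_1^t},\qquad h_t(v):=\frac{\alpha_t}{\sqrt v+\epsilon_t},
$$

where $\alpha_t=\sqrt{1-\beta^t}$ and $\epsilon_t=\alpha_t\epsilon$. We write $w_t^\circ$ for these full-precision iterates and $w_t$ for those of a quantized optimizer with the same initialization. For $p=1,2$, norms are averaged over the $d$ coordinates: $\|z\|_p^p=d^{-1}\sum_i|z_i|^p$. Arithmetic within a step is exact.

A *seed* is a source of randomness, independent of the data, that can be replayed without being stored.

A *$b$-bit decoding scheme* keeps one of at most $2^{bd}$ states between steps, block scales included. From this state, the seed and $t$ alone, it decodes $\hat v_t\in[0,\infty)^d$. Its next preconditioner is $h_{t+1}(\beta\hat v_t+u_{t+1})$. The encoder is arbitrary. This class allows any codebook, rounding coordinate, dithering or calibration, as well as joint coding across coordinates. It contains State-SR, Update-SR and ZE-EDEN of Li et al. (2026).

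### 2.2 Related Work

**Theory of compressed optimizer states.** The closest work is Li et al. (2026), whose Proposition 1 gives the signs of the two biases described above. Tang et al. (2026) obtain stationarity rates for floating-point Adam with a mantissa length logarithmic in the horizon. MicroAdam obtains convergence guarantees through sparsification and error feedback (Modoranu et al., 2024). BReD makes the stored moving average unbiased using dither replayed from a seed (Zhan et al., 2026). Zhang et al. (2026) certify the first update after a compressed checkpoint is restored. These results do not give an unbiased adaptive update.

**Approximate counting.** Between codebook changes, our code is a continuous-time version of the counter of Morris (1978), analyzed by Flajolet (1985) and Nelson and Yu (2022). Golovin et al. (2013) used Morris counters for per-coordinate learning rates, substituting the estimated count into the inverse square root. Laplace transforms underlie the frequency sketches of Cohen (2017) and Pettie and Wang (2024). Moving a common scale to implement decay is the forward-decay idea of Cormode et al. (2009).

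**Probabilistic tools.** The polynomials below are the classical eigenfunctions of a pure-birth chain. Related identities appear in Bertoin et al. (2004) and in the intertwinings of Diaconis and Miclo (2009). Our merge step is a weighted form of reservoir sampling (Vitter, 1985). Generic debiasing by randomized truncation (Rhee and Glynn, 2015) uses unbounded random resources and can return negative estimates. The new ingredient here is a codebook shift that keeps the code length fixed forever while preserving both positivity and the exact mean. The feedback analysis uses the Poisson-equation method of Benveniste et al. (1990).

## 3 Second-Moment Quantization

We first show that decoding a value is itself the source of the bias. We then construct a storage rule that avoids this step.

### 3.1 No Rounding Space Removes the Bias

For a true state $v$ and a random decoded state $\hat v\ge0$, define the next-step bias

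$$
B(u):=\mathbb E\,h_{t+1}(\beta\hat v+u)-h_{t+1}(\beta v+u).
$$

A rounding coordinate can be chosen to cancel $B(u)$ for one value of the next increment $u$. The following theorem shows that two values already conflict. Its proof is in Appendix A.

**Theorem 1 (Decoding barrier).** *Fix $G>0$ and put $a=(1-\beta)G^2/3$. There is $c=c(\beta,\epsilon,G)>0$ with the following properties.*

*(a) (One step) For all $t\ge0$, $v\in[0,G^2]$, $u\in[a,2a]$ and every random $\hat v\ge0$,*

$$
|B(u)|+|B(u+a)|\ \ge\ c\,\mathbb E\big(\min\{\hat v,G^2\}-v\big)^2 .
$$

*(b) (Trajectory) Let $\beta_1=\lambda=0$. For every dimension $d$, horizon $T$, step sizes $\eta_t\ge0$ and $b$-bit decoding scheme, there is a deterministic sequence of linear losses with $\|g_t\|_\infty\le G$ such that*

$$
\|\mathbb Ew_T-w_T^\circ\|_1\ \ge\ c\,4^{-b}\sum_{t=2}^T\eta_t .
$$

Thus a smaller learning rate, run for proportionally more steps, does not close the gap.

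### 3.2 Laplace-Space Storage

Define the measure $\mu_v(dx)=e^{-v/x^2}dx$ on $(0,\infty)$. The Gaussian integral

$$
\int_0^\infty e^{-z^2x^2/4-v/x^2}\,dx=\frac{\sqrt\pi}{z}e^{-z\sqrt v}\qquad(z>0) \tag{1}
$$

shows that the preconditioner is a positive linear functional of $\mu_v$:

$$
h_t(v)=\int K_t\,d\mu_v,\qquad K_t(x):=\frac{\alpha_t}{\sqrt\pi}\int_0^\infty z\,e^{-\epsilon_tz-z^2x^2/4}\,dz. \tag{2}
$$

Define the dilation $D$ by $\int\psi\,d(D\mu)=\sqrt\beta\int\psi(\sqrt\beta x)\,\mu(dx)$, and let $P_u\mu:=e^{-u/x^2}D\mu$. Then

$$
P_u\mu_v=\mu_{\beta v+u}. \tag{3}
$$

We will maintain a random nonnegative measure whose conditional mean evolves by $P_u$.

**Codebook.** Let $N=2^b\ge2$, choose $\delta\in(0,1]$, and put $\rho=1+\delta$. Each block of coordinates has a scale $s>0$, which defines the cells

$$
I_\ell=(s_\ell,s_{\ell+1}],\qquad s_0=0,\qquad s_\ell=s\rho^{\ell-1}\quad(\ell\ge1).
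$$

The block has one *node* $x_\ell\in I_\ell$ for each $\ell<N$. Each coordinate stores a code $J\in\{0,\dots,N-1\}$. Initially $s$ is any fixed positive number, the nodes are independent and uniform in their cells, and all codes are zero.

**Readout.** Define a quadrature measure $\nu$ and functions $f_j$, which are polynomials in $x^{-2}$, by

$$
\int\psi\,d\nu=\sum_{\ell<N}|I_\ell|\,\psi(x_\ell)+\int_{s_N}^\infty\psi(x)\,dx,\qquad f_j(x)=\prod_{\ell<j}\Big(1-\frac{x_\ell^2}{x^2}\Big).
$$

For $0\le j\le N$, the function $f_j$ vanishes at $x_0,\dots,x_{j-1}$ and takes values in $[0,1]$ on the rest of the support of $\nu$. The code $J$ represents the nonnegative measure $Y=f_J\nu$. After step $t$, the preconditioner is

$$
H_t:=\int K_t\,dY_t>0 .
$$

This is one of $N$ numbers common to the block.

**Update.** Let $\bar u$ be an *envelope*, meaning any number at least as large as every increment $u$ in the block. First multiply $s$ and all nodes by $\sqrt\beta$. Then run the following jump process for one unit of time.

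- A coordinate with code $j<N-1$ and increment $u$ moves to $j+1$ at rate $u/x_j^2$.
- A block clock rings at rate $\bar u/x_{N-1}^2$. At a ring, each coordinate with code $N-1$ moves to the temporary code $N$ with probability $u/\bar u$. The block then performs a shift.

A *shift* is instantaneous and has four parts.

1. **Append.** Draw $x_N$ uniformly from $I_N$.
2. **Merge.** Set $r=1$ with probability $1/\rho$, and $r=0$ otherwise.
3. **Recode.** Draw one uniform $U\in[0,1]$ for the block. A code $j\le r$ is unchanged. A code $j>r$ stays at $j$ if $U\le x_r^2/x_j^2$, and becomes $j-1$ otherwise.
4. **Delete.** Remove $x_r$, renumber the remaining $N$ nodes in increasing order, and replace $s$ by $\rho s$. If $U\le x_r^2/x_N^2$ in the old numbering, shift again.

The temporary code $N$ survives a shift only if another shift follows. This cascade ends almost surely, so every stored code has $b$ bits.

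Two identities explain the construction. The first is

$$
\frac{u}{x_j^2}\,(f_{j+1}-f_j)=-\frac u{x^2}\,f_j, \tag{4}
$$

so the jumps multiply the mean of $Y$ by exactly $e^{-u/x^2}$. For the second, let $f'_j$ denote the polynomials after $x_r$ is deleted. For $j>r$,

$$
f_j=\frac{x_r^2}{x_j^2}\,f'_j+\Big(1-\frac{x_r^2}{x_j^2}\Big)f'_{j-1}. \tag{5}
$$

This follows from $f_j=(1-x_r^2/x^2)f'_{j-1}$ and $f'_j=(1-x_j^2/x^2)f'_{j-1}$. Recoding is therefore stochastic rounding of a whole function between two adjacent polynomials.

To measure dynamic range, let $\bar v_t=\beta\bar v_{t-1}+\bar u_t$. Here $\bar v_0=\sum_{\ell=1}^{N-1}s_\ell^2$ is evaluated at the initial scale and can be made arbitrarily small. Put

$$
\kappa_t:=\frac{\sqrt{\bar v_t}}{\sqrt{v_t}+\epsilon_t}.
$$

**Theorem 2 (Exact mean and bounded variance).** *Fix any gradient sequence and any sequence of envelopes.*

*(a) (Exactness) For all $b\ge1$, $\delta\in(0,1]$ and $t\ge1$, every coordinate satisfies*

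$$
\mathbb EY_t=\mu_{v_t},\qquad\text{and hence}\qquad \mathbb EH_t=h_t(v_t).
$$

*(b) (Variance) There is a universal constant $C$ such that, for $b\ge2$,*

$$
\frac{\operatorname{Var}H_t}{h_t(v_t)^2}\ \le\ C\big(\delta+(1+\delta)^{-N}\kappa_t\big).
$$

*In particular, if $\kappa\ge1$ and $N\ge2\ln(N\kappa)$, the choice $\delta=2\ln(N\kappa)/N$ gives relative variance $O(\ln(N\kappa)/N)$ whenever $\kappa_t\le\kappa$.*

The proof is in Appendix B. By part (b), relative variance $\sigma^2\le1$ costs $\log_2(\sigma^{-2}\ln(2\kappa/\sigma))+O(1)$ bits. This has the same form as the cost of a Morris counter, which is designed to be unbiased only for the count itself. A coordinate far below the range of the codebook has larger variance but still has no bias.

**Persistent storage.** If a bound $\|g_t\|_\infty\le G$ is known, for example from clipping, take $\bar u_t=(1-\beta)G^2$. The codebook then evolves independently of the gradients. It is a function of the seed, and one copy serves the whole model. The gradient-dependent second-moment state is exactly $b$ bits per coordinate, under the same accounting as in Theorem 1.

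Alternatively, take $\bar u_t$ to be the block maximum. Each block then also records two integers: its number of shifts and the creation index of $x_0$. The relative positions of the nodes are replayed from the seed.

**The seed is necessary.** Consider an optimizer with $n$ states that has only fresh coins. Whatever $g_1$ is, its expected preconditioner at step 2, viewed as a function of $u_2$ with $g_2\ge0$, lies in a fixed space of dimension at most $n$. However, the functions $u\mapsto h_2(\beta v+u)$ for distinct $v$ are linearly independent on every interval. Indeed, a linear relation would extend analytically down to $u=-\beta v_{\min}$, where exactly one term has an unbounded derivative. Such an optimizer cannot be exactly unbiased.

**Other readouts.** To update before storing, use $\int K_t\,d(P_{u_t}Y_{t-1})$. This is the conditional mean of $H_t$ given the previous state, so Theorem 2's conclusions about $H_t$ also hold for it. Replacing $K_t$ by another nonnegative kernel gives exact readouts of other preconditioners, including $(v+\epsilon)^{-p}$ for every $p>0$. Omitting the decay and taking $u_t=g_t^2$ gives the same result for AdaGrad.

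## 4 First-Moment Quantization and End-to-End Dynamics

The first moment enters the update linearly, so ordinary stochastic rounding suffices. We store

$$
q_t=Q\big(\beta_1q_{t-1}+(1-\beta_1)g_t\big),\qquad q_0=0,
$$

where $Q$ is state-space stochastic rounding with its own independent coins. Its normalized codebook may be any finite subset of $[-1,1]$ containing $\pm1$, such as NF4. Its scale may be the block absmax or a known gradient bound. The complete optimizer is

$$
w_t=(1-\eta_t\lambda)w_{t-1}-\eta_t\frac{q_tH_t}{1-\beta_1^t}. \tag{6}
$$

For any fixed gradient sequence, $q_t$ and $H_t$ are independent and $\mathbb Eq_t=m_t$. Theorem 2 therefore gives

$$
\mathbb E[q_tH_t]=m_th_t(v_t)\qquad\text{and}\qquad\mathbb Ew_t=w_t^\circ\qquad\text{for every }t.
$$

In training, earlier rounding decisions also affect later gradients. Let $g_t=\nabla\mathcal L_t(w_{t-1})$ for an arbitrary fixed sequence of losses $\mathcal L_t$. Random minibatches are covered by conditioning on the data order. Assume that

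- $\|\nabla\mathcal L_t\|_\infty\le G$, and $\nabla\mathcal L_t$ is $L$-Lipschitz in both $\|\cdot\|_1$ and $\|\cdot\|_2$;
- the step sizes are deterministic, with $0\le\eta_t\le\eta$ and $\eta\lambda\le1$;
- the envelope is the block maximum or $(1-\beta)G^2$, and $\bar v_0\le G^2$.

Let $m_t$ and $v_t$ now denote the exact moments of the gradients seen by the quantized run. Then (6) is exact AdamW plus the perturbation $-\eta_te_t$, where

$$
e_t:=\frac{q_tH_t-m_th_t(v_t)}{1-\beta_1^t}.
$$

**Theorem 3 (Full-precision dynamics at a fixed bit width).** *Let $b\ge2$ and $\delta\in(0,1]$. There is a constant $C$, depending only on $\beta_1,\beta,\epsilon,\lambda,G,L$ and $\|w_0\|_2$, such that the following hold.*

*(a) (Cancellation) For every $T$ and all real weights $a_1,\dots,a_T$,*

$$
\mathbb E\Big\|\sum_{t\le T}a_te_t\Big\|_1\le C\Big(\sum_{t\le T}a_t^2\Big)^{1/2}+C\sqrt\eta\sum_{t\le T}|a_t|.
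$$

*(b) (Tracking) If $\eta T\le\tau$, and $w^\circ$ is full-precision AdamW on the same losses, then*

$$
\max_{t\le T}\mathbb E\|w_t-w_t^\circ\|_1\le Ce^{C\tau}\sqrt\eta .
$$

*(c) (Infinite horizon) If $\eta_t$ is nonincreasing and $\sum_t\eta_t^{3/2}<\infty$, then $\sum_t\eta_te_t$ converges almost surely.*

The proof is in Appendix C. Part (c) allows $\sum_t\eta_t=\infty$, in which case the lower bound of Theorem 1(b) grows without limit. Linear losses satisfy the assumptions of Theorem 3, so the two theorems can be compared directly (Table 1).

**Table 1:** Worst-case distance from full-precision AdamW after $\lceil1/\eta\rceil$ steps of size $\eta$, with $\beta_1=\lambda=0$ and fixed $\beta,\epsilon,G,L$.

| Second-moment storage | Preserved in expectation | Distance | Bits for distance $O(\sqrt\eta)$ |
|---|---|---|---|
| State-SR | the state | $\Omega(4^{-b})$ | $\Omega(\log(1/\eta))$ |
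| Update-SR | the working preconditioner at the current write | $\Omega(4^{-b})$ | $\Omega(\log(1/\eta))$ |
| Any decoding scheme | depends on the scheme | $\Omega(4^{-b})$ | $\Omega(\log(1/\eta))$ |
| Laplace-space storage | the full-precision preconditioner at every step | $O(\sqrt\eta)$ | 2 |

## 5 Conclusion

The preconditioner bias of low-bit AdamW comes from decoding a second-moment value and inserting it into the recurrence. No codebook or rounding coordinate removes it. If the same bits represent the Laplace transform of the second moment, the bias is exactly zero, and a fixed bit width recovers the full-precision dynamics in the small-step limit.

**Limitations and future work.** The results are theoretical. We have not trained models with this optimizer or optimized the variance constant, and at practical learning rates a biased rule with less noise may perform better. Exact equality of expectations concerns gradients that do not depend on the optimizer's coins. Under feedback, Theorem 3 applies instead. Its constants deteriorate as $\epsilon\to0$, and its tracking bound grows exponentially in $\tau$. It compares the optimizer with AdamW and does not assert convergence in settings where AdamW itself fails. An analogue for matrix preconditioners remains open.

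## A Omitted Proofs in Section 3.1

**Proof of Theorem 1(a).** Put $\varphi_1(x)=h_{t+1}(\beta x+u)$, $\varphi_2(x)=h_{t+1}(\beta x+u+a)$ and $\gamma=\varphi_1'/\varphi_2'>0$. Up to an additive constant,

$$
\ln\big(-h_{t+1}'(z)\big)=-\tfrac12\ln z-2\ln(\sqrt z+\epsilon_{t+1}).
$$

The second derivative of this function is at least $1/(2z^2)$, so $\gamma'<0$ on $[0,\infty)$. Define

$$
\psi(x)=\varphi_1(x)-\varphi_1(v)-\gamma(v)\big(\varphi_2(x)-\varphi_2(v)\big).
$$

Then $\psi(v)=0$, and $\psi'(x)=|\varphi_2'(x)|\,(\gamma(v)-\gamma(x))$ has the sign of $x-v$.

On the compact set $x\in[0,G^2]$, $u\in[a,2a]$, $\alpha_{t+1}\in[\sqrt{1-\beta},1]$, the quantities $|\varphi_2'|$ and $|\gamma'|$ are bounded away from zero, and $\gamma$ is bounded above. Hence $\psi(x)\ge c(\min\{x,G^2\}-v)^2$ for every $x\ge0$. The claim follows from $\mathbb E\psi(\hat v)=B(u)-\gamma(v)B(u+a)$. ∎

**Proof of Theorem 1(b).** Include all of the scheme's coins in the seed. Draw the increments $u_{t,i}$ independently and uniformly from $[a,3a]$, independently of the seed. This fixes the magnitudes $|g_{t,i}|\in[G/\sqrt3,G]$.

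Choose the signs recursively. Given $g_1,\dots,g_t$, let $B_{t,i}$ be the bias function of coordinate $i$, with the expectation taken over the seed. Give $g_{t+1,i}$ the sign of $B_{t,i}(u_{t+1,i})$, breaking ties positively. The gradients are functions of the increments alone, and

$$
w^\circ_{T,i}-\mathbb E_{\rm seed}\,w_{T,i}=\sum_{t=0}^{T-1}\eta_{t+1}|g_{t+1,i}|\,\big|B_{t,i}(u_{t+1,i})\big|. \tag{7}
$$

Fix $t\ge1$ and the seed. The vector $V=\min\{\hat v_t,G^2\}$ takes at most $2^{bd}$ values. The vector $v_t$ has density at most $(2a)^{-d}$. Write $\mathsf h$ for differential entropy. Since the Gaussian maximizes entropy at a given second moment,

$$
d\ln(2a)-bd\ln2\le\mathsf h(v_t\mid V)\le\mathsf h(v_t-V)\le\frac d2\ln\big(2\pi e\,\mathbb E\|v_t-V\|_2^2\big).
$$

Thus $\mathbb E\|v_t-V\|_2^2\ge2a^24^{-b}/(\pi e)$ for each seed, and hence also on average.

The increment $u_{t+1,i}$ is independent of the function $B_{t,i}$. Averaging part (a) over $u\in[a,2a]$ therefore gives

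$$
\frac1d\sum_i\mathbb E\big|B_{t,i}(u_{t+1,i})\big|\ge c\,4^{-b}.
$$

By (7), the claimed bound holds on average over the increments. It therefore holds for some realization. ∎

## B Omitted Proofs in Section 3.2

### B.1 Exactness

Fix one coordinate, and define the block statistic $S=\sum_{\ell<N-1}x_\ell^2$. Inequalities between measures are understood setwise.

**Lemma 4 (One step).** *Condition on the current state and on $0\le u\le\bar u$. The update ends almost surely, and the resulting pair $(S^+,Y^+)$ satisfies*

$$
\mathbb EY^+=P_uY,\qquad \mathbb ES^+\le\beta S+\bar u,\qquad \mathbb E[S^+Y^+]\le(\beta S+\bar u)\,P_uY .
$$

**Proof.** It suffices to test against a bounded $\psi\ge0$ with compact support in $(0,\infty)$. Rescaling by $\sqrt\beta$ sends $(S,Y)$ to $(\beta S,DY)$. We now analyze the jump process.

*Integrability.* Condition on the node draws and merge choices of a cascade. Each shift is followed by another with probability $x_r^2/x_N^2\le x_{N-1}^2/x_N^2$. The node $x_N$ of one shift is the node $x_{N-1}$ of the next, so these bounds telescope. The probability of more than $k$ shifts is at most $\rho^{-2(k-1)}$. Hence $\mathbb E\rho^{\text{length}}\le C_\delta$, uniformly over the starting state.

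The nodes $x_0$ and $x_{N-1}$ never decrease during the process. All jump rates are therefore bounded, and the rings can be obtained by thinning an independent Poisson process. If $n$ is the total number of shifts, it follows that $\mathbb E\rho^n<\infty$. Throughout the update, $\int\psi\,dY$ is at most a constant times $\rho^n$. This integrable bound justifies the limits below.

*A shift preserves the mean of $Y$.* Start from a code $J\le N$, and first hold the old polynomial $f_J$ fixed. It does not involve $x_N$.

Appending replaces Lebesgue measure on $I_N$ by mass $|I_N|$ at a uniform point, which preserves the mean of $\nu$. Merging places the combined mass $|I_0|+|I_1|=\rho s$ at $x_0$ with probability $1/\rho$, and at $x_1$ otherwise. This also preserves the mean of $\nu$.

Given both choices, the new polynomial has mean $f_J$ over $U$. This is immediate for $J\le r$, and it is (5) for $J>r$. Thus a shift preserves $\mathbb EY$. By dominated convergence, so does a cascade.

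*The first identity.* Let $y\in[0,1]$ be the time within the update, and put

$$
Z_y=\int\psi(x)\,e^{-(1-y)u/x^2}\,Y_{(y)}(dx).
$$

The coordinate is promoted at rate $u/x_J^2$. This includes the case $J=N-1$, where the rate is $(\bar u/x_{N-1}^2)(u/\bar u)$. By (4), promotions give $Y$ the drift $-(u/x^2)Y$. Cascades contribute no drift. The derivative of the exponential cancels the drift of $Y$, so $Z$ is a martingale. This proves $\mathbb EY^+=P_uY$.

*The two inequalities.* While a shift is pending, redefine $S$ as $\sum_{\ell<N}x_\ell^2$. A ring then increases $S$ by $x_{N-1}^2$, and a shift replaces $S$ by

$$
S'=S-x_r^2+x_N^2\,\mathbf 1\{U\le x_r^2/x_N^2\}.
$$

Given $x_N$ and $r$, this variable has mean $S$ and is nonincreasing in $U$. The new measure $Y'$ is nondecreasing in $U$, because $f'_J\le f'_{J-1}$ on the new support. Chebyshev's association inequality gives $\mathbb E_U[S'Y']\le S\,\mathbb E_UY'$. Averaging over $x_N$ and $r$ gives $\mathbb E[S'Y']\le SY$. By Fatou's lemma, a cascade increases neither $\mathbb ES$ nor $\mathbb E[SY]$.

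Let $\tilde Y\le Y$ be the measure just after the promotions at a ring. Before the cascade, the product $SY$ changes by

$$
(S+x_{N-1}^2)\tilde Y-SY\le S(\tilde Y-Y)+x_{N-1}^2Y .
$$

Rings have rate $\bar u/x_{N-1}^2$. The drift of $S$ is therefore at most $\bar u$, and the drift of $SY$ is at most $\bar uY-(u/x^2)SY$. It follows that

$$
S_{(y)}+(1-y)\bar u\qquad\text{and}\qquad\big(S_{(y)}+(1-y)\bar u\big)Z_y
$$

are nonnegative local supermartingales, and hence supermartingales. Comparing $y=0$ with $y=1$ proves both inequalities. ∎

**Proof of Theorem 2(a).** Initially $f_J=1$ and the nodes are uniform, so $\mathbb EY_0=\mu_0$. Lemma 4 and (3) give $\mathbb EY_t=\mu_{v_t}$ by induction. Equation (2) then gives $\mathbb EH_t=h_t(v_t)$. ∎

Since $S_0\le\bar v_0$, the same induction gives

$$
\mathbb E[S_tY_t]\le\bar v_t\,\mu_{v_t}. \tag{8}
$$

For $N\ge3$ we have $S\ge x_{N-2}^2\ge s_{N-2}^2$, and therefore

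$$
s\le\rho^{3-N}\sqrt S,\qquad s_N\le4\sqrt S. \tag{9}
$$

### B.2 Variance

**Proof of Theorem 2(b).** Fix $t$ and suppress it. The factor $\alpha_t$ cancels from the relative variance. We may therefore take $h(v)=(\sqrt v+\varepsilon)^{-1}$ with $\varepsilon=\epsilon_t$. All constants in this proof are universal.

For $p=1,2$, let

$$
k_p(x)=\pi^{-1/2}\int_0^\infty z^pe^{-\varepsilon z-z^2x^2/4}\,dz .
$$

By (1), $\int k_p\,d\mu_v=h(v)^p$. Each $k_p$ is decreasing. The substitution $z\mapsto z/x$ shows that $x^{p+1}k_p$ is increasing and bounded. Consequently $x|k_p'|\le3k_p$ and $k_1(x)\le C(x+\varepsilon)^{-2}$. Define

$$
H=\int k_1\,dY,\qquad H^{(2)}=\int k_2\,dY,\qquad \Gamma_p=\int(x+\varepsilon)^{-p-1}\,dY\quad(p=2,3).
$$

We will prove that every possible state satisfies

$$
H^2\le H^{(2)}+C\delta\,\Gamma_2+Cs\,\Gamma_3. \tag{10}
$$

Put $W=s^2+\sum_{\ell<J}x_\ell^2$ and $\zeta=h(W)$. Note that $s\zeta\le\sqrt W\zeta\le1$.

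*Step 1: quadrature error.* Let $F$ be nondecreasing and locally Lipschitz, with values in $[0,1]$. For $\ell\ge1$ and $x\in I_\ell$ we have $|I_\ell|\le\delta x$. Hence

$$
\Big|\int_{(s,\infty)}k_pF\,d\nu-\int_s^\infty k_pF\,dx\Big|\le\delta\int_s^\infty x\,|(k_pF)'|\,dx\le5\delta\int_s^\infty k_pF\,dx. \tag{11}
$$

The last inequality uses $x|k_p'|\le3k_p$ and an integration by parts:

$$
\int_s^\infty xk_pF'\,dx\le-\int_s^\infty(xk_p)'F\,dx\le2\int_s^\infty k_pF\,dx .
$$

*Step 2: an upper bound on $H$.* The cell adjacent to zero contributes $A=sk_1(x_0)\mathbf 1\{J=0\}$. On the support of $\nu$ we have $f_J\le e^{-(W-s^2)/x^2}$. For $x\ge s$ we also have $e^{s^2/x^2}\le1+2s^2/x^2$. By (11),

$$
H-A\le(1+5\delta)\big(\zeta+2s^2|h'(W)|\big)\le(1+5\delta)\,\zeta\,(1+s\zeta).
$$

If $A>0$, then $\zeta=(s+\varepsilon)^{-1}$. When $s\le\varepsilon$, this gives $A\zeta\le Cs\zeta^3$. When $s>\varepsilon$, it gives $A\zeta\le A^2+\zeta^2\le A^2+2s\zeta^3$. Squaring the bound on $H$ therefore yields

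$$
H^2\le\zeta^2+C\big(\delta\zeta^2+s\zeta^3+A^2\big). \tag{12}
$$

*Step 3: a lower bound on $H^{(2)}$.* Let

$$
F(x)=\Big(1-\frac{s^2}{x^2}\Big)_+\prod_{\ell<J}\Big(1-\frac{x_\ell^2}{x^2}\Big)_+,\qquad W_4=s^4+\sum_{\ell<J}x_\ell^4 .
$$

The function $F$ is nondecreasing, vanishes on $(0,s]$, and is at most $f_J$ on the support of $\nu$. The inequalities $e^{-z}(1-z^2)_+\le(1-z)_+\le e^{-z}$ for $z\ge0$ give

$$
e^{-W/x^2}\big(1-W_4/x^4\big)\le F(x)\le e^{-W/x^2}.
$$

Together with (11), this implies

$$
H^{(2)}\ge\zeta^2-W_4\,(h^2)''(W)-5\delta\zeta^2 .
$$

Direct differentiation gives $(h^2)''(W)\le2\zeta^3W^{-3/2}$. For $J\ge1$,

$$
x_{J-1}^2\le s_J^2=s^2+(\rho^2-1)\sum_{\ell=1}^{J-1}s_\ell^2\le s^2+3\delta W.
$$

Thus $W_4\le W(s^2+3\delta W)$, and this also holds for $J=0$. It follows that

$$
\zeta^2\le H^{(2)}+11\delta\zeta^2+2s\zeta^3. \tag{13}
$$

*Step 4: the error terms.* Put $y=2/\zeta=2(\sqrt W+\varepsilon)$. Since $\rho\le2$ and $y>s$, every cell that meets $(2y,4y]$ lies inside $(y,8y]$. Hence $\nu((y,8y])\ge2y$. On this part of the support, $f_J\ge F\ge1-W/y^2\ge3/4$. Therefore

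$$
\Gamma_p\ge\tfrac32\,y\,(9y)^{-p-1}\ge\zeta^p/C .
$$

The bound on $k_1$ also gives $A^2\le Cs\Gamma_3$. Combining these estimates with (12) and (13) proves (10).

*Step 5: expectations.* By part (a), $\mathbb EH^{(2)}=h(v)^2=(\mathbb EH)^2$, and

$$
\mathbb E\Gamma_p=\int_0^\infty(x+\varepsilon)^{-p-1}e^{-v/x^2}dx\le C\min\{\varepsilon^{-p},v^{-p/2}\}\le Ch(v)^p .
$$

By (9), Cauchy–Schwarz and (8),

$$
\mathbb E[s\Gamma_3]\le8\rho^{-N}\big(\mathbb E[S\Gamma_3]\;\mathbb E\Gamma_3\big)^{1/2}\le C\rho^{-N}\sqrt{\bar v}\,h(v)^3 .
$$

Taking expectations in (10) proves the variance bound. For the stated choice of $\delta$, we have $\rho^{-N}\le e^{-\delta N/2}=(N\kappa)^{-1}$, which gives the last assertion. ∎

## C Omitted Proofs in Section 4

Let $\mathcal F_n$ be the history through step $n$. The gradient $g_n$ is $\mathcal F_{n-1}$-measurable, so Lemma 4 applies conditionally at every step. Given $\mathcal F_{n-1}$, the variables $q_n$ and $Y_n$ are independent. In every coordinate, $|q_n|\le G$, $|m_n|\le G$ and $v_n\le G^2$. Also $K_t\le\epsilon^{-2}(1-\beta)^{-1/2}$.

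### C.1 Moment Bounds under Feedback

For one coordinate, define the signed measure $\Lambda_n=Y_n-\mu_{v_n}$ and put

$$
X_n=\int d|\Lambda_n|,\qquad X_n'=\int x^{-1/2}\,d|\Lambda_n| .
$$

**Lemma 5.** *Uniformly in $n$ and in the coordinate, $\mathbb EX_n^2\le C$ and $\mathbb E(X_n')^{4/3}\le C$. Moreover, $\mathbb E\|w_n-w_{n-1}\|_2^2\le C\eta_n^2$.*

**Proof.** On nonnegative measures $P_u\le D$, and $D$ preserves the Lebesgue measure $\mu_0$. Since $\bar u_n\le(1-\beta)G^2$, Lemma 4 and induction give

$$
\mathbb ES_n\le G^2,\qquad \mathbb EY_n\le\mu_0,\qquad \mathbb E[S_nY_n]\le G^2\mu_0. \tag{14}
$$

Let $z=4\sqrt{S_n}+G$, so that $z\ge s_N$ by (9). On $(0,z]$, both $Y_n$ and $\mu_{v_n}$ have mass at most $z$. On $(z,\infty)$, the density of $|\Lambda_n|$ is

$$
\big|f_J(x)-e^{-v_n/x^2}\big|\le\frac{S_n+v_n}{x^2}\le\frac{z^2}{x^2}.
$$

Thus $X_n\le3z$, and (14) gives the first bound.

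For $\ell\ge1$, every $x\in I_\ell$ satisfies $x\le2x_\ell$. The same decomposition therefore gives $X_n'\le C\sqrt z+A'$, where $A'=sx_0^{-1/2}\mathbf 1\{J=0\}$. Separate the cases $x_0>1$ and $x_0\le1$, and use $s^2\le S_n$. This yields

$$
(A')^{4/3}\le(1+S_n)\Big(1+\int_{(0,1]}x^{-2/3}\,dY_n\Big).
$$

By (14), the right side has mean at most $4(1+G^2)$. This proves the second bound.

Finally, $H_n\le\epsilon^{-1}+CX_n$, so $\mathbb E\|q_nH_n\|_2^2\le C$. Let $\omega_n=(\mathbb E\|w_n\|_2^2)^{1/2}$. Equation (6) gives $\omega_n\le(1-\eta_n\lambda)\omega_{n-1}+C\eta_n$. By induction, $\lambda\omega_n\le\max\{\lambda\omega_0,C\}$. A second use of (6) gives the last bound. ∎

### C.2 Trajectory Tracking

**Proof of Theorem 3.** We predict the error at time $t$ from the state at time $n\le t$, with the parameters frozen at a point $w$. Put $k=t-n$, and define coordinatewise

$$
M=(1-\beta_1)\sum_{j=n+1}^t\beta_1^{t-j}\,\nabla\mathcal L_j(w),\qquad R=(1-\beta)\sum_{j=n+1}^t\beta^{t-j}\,\nabla\mathcal L_j(w)^2,
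$$

$$
\Psi_{n,t}(w)=\frac{(\beta_1^kq_n+M)\int K_te^{-R/x^2}\,d(D^kY_n)-(\beta_1^km_n+M)\,h_t(\beta^kv_n+R)}{1-\beta_1^t}.
$$

Then $\Psi_{t,t}(w)=e_t$. Recall that $g_n=\nabla\mathcal L_n(w_{n-1})$ and that $D^kP_u=e^{-\beta^ku/x^2}D^{k+1}$. Lemma 4, the unbiasedness of $Q$ and conditional independence give the exact identity

$$
\mathbb E\big[\Psi_{n,t}(w_{n-1})\mid\mathcal F_{n-1}\big]=\Psi_{n-1,t}(w_{n-1}). \tag{15}
$$

*Size and continuity of the prediction.* By (2) and (3), the numerator of $\Psi_{n,t}$ equals

$$
(\beta_1^kq_n+M)\int K_te^{-R/x^2}\,d(D^k\Lambda_n)+\beta_1^k(q_n-m_n)\,h_t(\beta^kv_n+R).
$$

Here $|\beta_1^kq_n+M|\le G$. The dilation satisfies

$$
\int d|D^k\Lambda_n|=\beta^{k/2}X_n,\qquad \int x^{-1/2}\,d|D^k\Lambda_n|=\beta^{k/4}X_n'.
$$

With $\theta=\max\{\beta_1,\beta^{1/4}\}<1$, we obtain

$$
\sup_w|\Psi_{n,t}(w)|\le C\theta^k(1+X_n). \tag{16}
$$

Let $(M,R)$ and $(M',R')$ correspond to two points $w$ and $w'$. Put $\Delta=|M-M'|+|\sqrt R-\sqrt{R'}|$. Each coordinate of $\Delta$ is at most $3G$, and $\|\Delta\|_2\le2L\|w-w'\|_2$. Moreover,

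$$
\big|e^{-R/x^2}-e^{-R'/x^2}\big|\le\min\{1,\Delta/x\}\le\sqrt{\Delta/x},
$$

and $h_t(\beta^kv_n+R)$ is $C$-Lipschitz as a function of $\sqrt R$. Hence

$$
|\Psi_{n,t}(w)-\Psi_{n,t}(w')|\le C\theta^k\sqrt\Delta\,(1+X_n+X_n'). \tag{17}
$$

*Decomposition of the error.* Set $\xi_{0,t}=\Psi_{0,t}(w_0)$ and $\chi_{0,t}=0$. For $1\le n\le t$, set

$$
\xi_{n,t}=\Psi_{n,t}(w_{n-1})-\Psi_{n-1,t}(w_{n-1}),\qquad \chi_{n,t}=\Psi_{n,t}(w_n)-\Psi_{n,t}(w_{n-1}).
$$

These terms telescope to $e_t=\sum_{n=0}^t(\xi_{n,t}+\chi_{n,t})$. For $n\ge1$, equation (15) shows that $\xi_{n,t}$ is a martingale difference in $n$. By (16) and Lemma 5,

$$
\big(\mathbb E\|\xi_{n,t}\|_2^2\big)^{1/2}\le C\theta^{t-n}. \tag{18}
$$

Apply Hölder's inequality to (17) with exponents $4$ and $4/3$, jointly over the probability space and a uniformly chosen coordinate. Lemma 5 gives

$$
\mathbb E\|\chi_{n,t}\|_1\le C\theta^{t-n}\big(\mathbb E\|w_n-w_{n-1}\|_2^2\big)^{1/4}\le C\theta^{t-n}\sqrt{\eta_n}. \tag{19}
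$$

**(a)** The vectors $\sum_{t=n}^Ta_t\xi_{n,t}$ are orthogonal in $L^2$ for distinct $n$. By (18) and Young's convolution inequality,

$$
\mathbb E\Big\|\sum_n\sum_{t\ge n}a_t\xi_{n,t}\Big\|_2^2\le C\sum_n\Big(\sum_{t\ge n}|a_t|\theta^{t-n}\Big)^2\le C\sum_ta_t^2,
$$

where all sums over $t$ are restricted to $1\le t\le T$. By (19), the terms $\chi_{n,t}$ contribute at most $C\sqrt\eta\sum_t|a_t|$ in expected $\|\cdot\|_1$ norm. Since $\|\cdot\|_1\le\|\cdot\|_2$, part (a) follows.

**(b)** Let $A_t=m_th_t(v_t)/(1-\beta_1^t)$ along the quantized run, and let $A_t^\circ$ be the corresponding direction of the full-precision run. This direction is $C$-Lipschitz in $(m_t,\sqrt{v_t})$, and

$$
\big|\sqrt{v_t}-\sqrt{v_t^\circ}\big|\le\sum_{n\le t}\beta^{(t-n)/2}|g_n-g_n^\circ| .
$$

The first moments satisfy the analogous bound with weights $\beta_1^{t-n}$. Therefore

$$
\|A_t-A_t^\circ\|_1\le C\sum_{n\le t}\theta^{t-n}\|w_{n-1}-w_{n-1}^\circ\|_1 .
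$$

Subtracting the two parameter recurrences gives

$$
w_t-w_t^\circ=-\sum_{j\le t}\eta_j\big[\lambda(w_{j-1}-w_{j-1}^\circ)+A_j-A_j^\circ+e_j\big].
$$

Part (a) with $a_j=\eta_j$ now yields, for $t\le T$,

$$
\mathbb E\|w_t-w_t^\circ\|_1\le C(\sqrt\tau+\tau)\sqrt\eta+C\eta\sum_{n<t}\mathbb E\|w_n-w_n^\circ\|_1 .
$$

The discrete Grönwall inequality proves (b).

**(c)** For $t>T$, the terms with $n\le T$ telescope to $\Psi_{T,t}(w_T)$. Hence

$$
\sum_{t\le T}\eta_te_t=\sum_{n\le T}\sum_{t\ge n}\eta_t\xi_{n,t}+\sum_{n\le T}\sum_{t\ge n}\eta_t\chi_{n,t}-\sum_{t>T}\eta_t\Psi_{T,t}(w_T),
$$

where $t\ge1$ throughout and the inner sums now run to infinity. We use the monotonicity of $\eta_t$ in each of the three terms.

By (18), the first term is a martingale in $T$ whose $n$-th increment has $L^2$ norm $O(\eta_n)$. It converges almost surely because $\sum_n\eta_n^2<\infty$.

By (19), the $n$-th summand of the second term has expected norm $O(\eta_n^{3/2})$. That series therefore converges absolutely almost surely.

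By (16), the last term has $L^2$ norm $O(\eta_T)$. Its squared norms have a finite expected sum, so it tends to zero almost surely. This proves (c). ∎
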